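\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}

\title{A Short Proof of a Characterization of the Exponential Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Klebanov and Vol'kovich characterized the exponential distribution by the independence of two linear forms, with Bernoulli random coefficients, in two positive i.i.d.\ random variables. We give a short elementary proof under the same assumptions. Monotonicity of the Laplace transform reduces the independence condition to Jensen's functional equation.
\end{abstract}

\section{Introduction}\label{s1}

The use of linear forms with random coefficients in characterization problems goes back to the work of Zinger and Linnik \cite{ZL70} on the normal law. Chistyakov and G\"otze \cite{CG} extended the Darmois--Skitovich theorem to such forms, and Klebanov \cite{K19a,K19b} obtained in this setting characterizations of the hyperbolic secant and two-point distributions. The corresponding result for the exponential law is the main theorem of Klebanov and Vol'kovich \cite[Theorem 2.1]{KV}. A discrete analogue, for the geometric law, was given in \cite{K22}.

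The proof in \cite{KV}, which is the only published one known to us, restricts the independence equation for Laplace transforms to the diagonal. The resulting nonlinear equation is treated by the method of intensively monotone operators \cite{KKM}. An unknown solution is matched at one point with an exponential Laplace transform, and the points where the two agree are shown to accumulate at the origin. A uniqueness result from \cite{KKM}, which is needed because the unknown transform is not assumed analytic at the origin, then identifies the two functions.

Two other lines of work are close to ours. Ferguson \cite{F64} and Crawford \cite{C66} characterized exponential and geometric laws by the independence of the minimum and the difference of two independent variables. The forms of \cite{KV}, suitably rescaled, have this property, but an appeal to those theorems would only move the difficulty elsewhere, and we do not use them. Vidmar \cite{V16}, in a characterization of Poisson processes, reduced an independence condition to Cauchy's equation by means of Laplace transforms.

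Our aim is to prove the theorem of \cite{KV} directly. We start from the same formula for the joint Laplace transform, and the new step is a pair of one-line inequalities. They show that each of the two normalized forms has the distribution of the original variables, after which the equation is linear in the reciprocal of the Laplace transform. Apart from calculus, we use only the fact that a probability distribution on $[0,\infty)$ or $[0,\infty)^2$ is determined by its Laplace transform \cite[Chapter 5]{Kal}.

\section{Exponential distribution and independent forms with random coefficients}\label{s2}

\begin{thm}[Klebanov and Vol'kovich]\label{th1}
Fix $p\in(0,1)$ and $a,b>0$. Let $X$, $Y$, $\varepsilon_p$ be independent, where $X$ and $Y$ are identically distributed and almost surely positive, $\p\{\varepsilon_p=1\}=p$ and $\p\{\varepsilon_p=0\}=1-p$. Then
\[
L_1=(1-p)aX+\varepsilon_p aY \quad\text{and}\quad L_2=pbX+(1-\varepsilon_p)bY
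\]
are independent if and only if the common distribution of $X$ and $Y$ is exponential.
\end{thm}

\begin{proof}
Rescaling the forms does not affect independence, so we take $a=b=1$. Put $q=1-p$, and let $f,g,h$ be the Laplace transforms of $X,L_1,L_2$. All three are strictly positive. The function $f$ is decreasing and continuous on $[0,\infty)$ and smooth on $(0,\infty)$, and $f(s)\to0$ as $s\to\infty$ because $X>0$ almost surely. Conditioning on $\varepsilon_p$ gives
\begin{equation}\label{eq1}
\E e^{-sL_1-tL_2}=f(qs+pt)\bigl(pf(s)+qf(t)\bigr),\qquad s,t\ge0.
\end{equation}

If $f(s)=1/(1+\lambda s)$ with $\lambda>0$, the right-hand side of \eqref{eq1} equals $f(s)f(t)$. Hence the forms are independent when $X$ is exponential.

Conversely, suppose that the forms are independent, so that
\begin{equation}\label{eq2}
g(s)h(t)=f(qs+pt)\bigl(pf(s)+qf(t)\bigr),\qquad s,t\ge0.
\end{equation}
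Setting one variable equal to zero in \eqref{eq1} and using that $f$ decreases, we have
\begin{equation}\label{eq3}
\begin{aligned}
h(t)&=f(pt)\bigl(p+qf(t)\bigr)\ge p\,f(qs+pt),\\
g(s)&=f(qs)\bigl(pf(s)+q\bigr)\ge q\,f(qs+pt).
\end{aligned}
\end{equation}
Dividing \eqref{eq2} by $h(t)$ and by $g(s)$, respectively, we therefore get
\[
g(s)\le f(s)+\frac qp\,f(t),\qquad h(t)\le f(t)+\frac pq\,f(s).
\]
Let $t\to\infty$ in the first inequality and $s\to\infty$ in the second. This gives $g\le f$ and $h\le f$. But \eqref{eq2} with $t=s$ says that $gh=f^2$. Hence $g=h=f$.

Now \eqref{eq2} is Jensen's equation for $\varphi=1/f$:
\begin{equation}\label{eq4}
\varphi(qs+pt)=q\varphi(s)+p\varphi(t).
\end{equation}
Differentiating once in $s$ and once in $t$, for $s,t>0$, shows that $\varphi''=0$ on $(0,\infty)$. Since $\varphi(0+)=1$ and $\varphi(s)\to\infty$ as $s\to\infty$, we obtain $\varphi(s)=1+\lambda s$ with $\lambda>0$. Thus $X$ is exponential with mean $\lambda$.
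\end{proof}

\section{Concluding remarks}\label{s3}

The argument of \cite{KV} uses \eqref{eq2} only for $s=t$, and so it yields the additional fact that this weaker condition already characterizes the exponential law. The proof above uses the independence hypothesis of Theorem \ref{th1} off the diagonal as well, and this is what makes it short.

The relation between the coefficients of $X$ and the parameter of $\varepsilon_p$ played no part in the proof that $X$ is exponential. In fact, this relation is itself forced by independence.

\begin{thm}\label{th2}
Let $X$, $Y$, $\varepsilon_p$ be as in Theorem \ref{th1}, and let $\alpha\in(0,1)$. The forms
\[
\alpha X+\varepsilon_pY\quad\text{and}\quad(1-\alpha)X+(1-\varepsilon_p)Y
\]
are independent if and only if $\alpha=1-p$ and $X$ is exponential.
\end{thm}

\begin{proof}
Sufficiency is contained in Theorem \ref{th1}. For necessity, let $g$ and $h$ be the Laplace transforms of the two forms. Relations \eqref{eq1}--\eqref{eq3} hold with $qs$ and $pt$ replaced by $\alpha s$ and $(1-\alpha)t$ in the arguments of $f$. As before, they give $g\le f$, $h\le f$ and $gh=f^2$. So $g=h=f$, and $\varphi=1/f$ satisfies
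\[
\varphi\bigl(\alpha s+(1-\alpha)t\bigr)=(1-p)\varphi(s)+p\varphi(t),\qquad s,t\ge0.
\]
The mixed derivative again gives $\varphi''=0$, whence $\varphi(s)=1+\lambda s$ with $\lambda>0$. Taking $s=1$ and $t=0$ yields $\alpha=1-p$.
\end{proof}

\end{document}
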